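# A Short Analysis of Learning in Polyhedral Games via Best Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Chakrabarti, Farina and Kroer on learning in polyhedral games with logarithmically many best-response queries per iteration. In zero-sum games, their algorithm has constant regret, an $O(1/\sqrt T)$ best-iterate rate and a linear last-iterate rate. In general-sum games it has $O(T^{1/4})$ regret. We obtain all four guarantees by evaluating one inequality, the stopping test of the inner Frank-Wolfe loop, at different comparators. The argument uses a single potential function and never refers to an exact proximal step. We also prove the required bound on the inner loop, so the only outside results used are the minimax theorem and Hoffman's error bound. As a by-product, the $O(1/\sqrt T)$ rate holds for the last iterate as well.

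## 1 Introduction

In many large games, a best response is much cheaper to compute than a projection onto the strategy set. Learning rules built from best responses go back to fictitious play [Brown, 1951]. Over a polytope, a best response is a call to a *linear minimization oracle* (LMO), and the cost of learning is the number of such calls. Follow the Perturbed Leader [Kalai and Vempala, 2005] and its optimistic variant [Suggala and Netrapalli, 2020] find an $\epsilon'$-Nash equilibrium of a zero-sum game with $O(1/\epsilon'^2)$ calls.

Chakrabarti, Farina and Kroer [2023], henceforth CFK, lowered this to $O(\frac1{\epsilon'}\log\frac1{\epsilon'})$. Their algorithm, AFW-ROMD, is reflected online mirror descent (ROMD) with each proximal step solved approximately by away-step Frank-Wolfe (AFW).

Their analysis has three layers. Perturbation lemmas compare each iterate with the exact proximal point. A regret decomposition then gives the ergodic rates. The linear rate needs a separate Lyapunov argument on the reflected points $2z^t-z^{t-1}$, in which an error bound is applied at the exact proximal point and transferred back to the iterate. We show that one inequality can replace all three layers.

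### 1.1 Contributions

We reprove Theorems 1 and 2 of CFK, whose formal versions are their Theorems 6–9, for the same algorithm and the same step sizes.

**Theorem 1** (Informal; see Theorems 3, 5 and 6). *In a two-player zero-sum polyhedral game, AFW-ROMD reaches an $\epsilon'$-Nash equilibrium*

- *with its average iterate, in $O(1/\epsilon')$ iterations;*
- *with its best iterate, in $O(1/\epsilon'^2)$ iterations, regardless of the conditioning of the payoffs;*
- *with its last iterate, in $O(\log(1/\epsilon'))$ iterations, with a game-dependent constant.*

*Each iteration makes $O(\log(1/\epsilon'))$ LMO calls.*

**Theorem 2** (Informal; see Theorem 4). *In a multiplayer polyhedral game, $O(\epsilon'^{-4/3})$ such iterations give an $\epsilon'$-coarse correlated equilibrium.*

The proof starts from the fact that AFW stops only when a certain linear inequality holds for *every* feasible point $u$. We keep $u$ free, rewrite the inequality once (Lemma 3), and then choose $u$ as in Table 1.

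| Comparator $u$ | What it gives |
|---|---|
| Best strategy in hindsight | Regret bound, and the $O(1/T)$ rate |
| Previous iterate | Stability, and $O(T^{1/4})$ regret |
| Current best response | Best-iterate rate |
| An equilibrium | The potential decreases |
| Equilibrium of a regularized game | The decrease is a fixed fraction of the potential |

*Table 1: The uses of the stopping test.*

The last row is what removes exact proximal points from the proof of the linear rate. An error bound stated as a slope does not combine directly with an additive tolerance. We therefore convert it beforehand into one profitable deviation whose length is comparable to the distance to equilibrium (Lemma 1). That conversion involves only the game.

Applying the same inequality to differences of iterates gives a last-iterate $O(1/\sqrt T)$ rate (Theorem 7). This goes beyond CFK and is not needed for Theorems 1 and 2. Section 4 compares constants with CFK and corrects one of their side claims, which concerns inner solvers other than AFW. Their lower bounds on facial distance are independent results that we do not revisit.

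### 1.2 Related Work

**Reflected and optimistic methods.** Our potential is a variant of the one Malitsky and Tam [2020, Proposition 2.3 and Lemma 2.4] introduced for exact forward-reflected-backward splitting, and the algebra in Lemma 3 is theirs. Bregman versions appear in Kotsalis et al. [2020] and Jiang and Mokhtari [2022]. Malitsky and Tam obtain a linear rate under strong monotonicity, which bilinear games lack. CFK instead follow Malitsky [2015] and Wei et al. [2021]. For exact steps, the rate of Theorem 7 is due to Cai and Zheng [2022], whose plan of combining a best iterate with a monotone quantity we follow.

**Regret in games.** We pass from regret bounds to equilibria as Syrgkanis et al. [2015] do, and from nonnegative social regret to bounded path length as Anagnostides et al. [2022] do. CFK use both ideas.

**Error bounds.** Polyhedral error bounds underlie the linear rates of Tseng [1995], Gilpin et al. [2012] and Applegate et al. [2023]. Lemma 1 is an explicit form of the known link between metric subregularity and quadratic growth of the smoothed duality gap [Fercoq, 2022; Ding et al., 2026].

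**Frank-Wolfe algorithm.** Solving proximal steps up to a prescribed Wolfe gap comes from Lan and Zhou [2016]. Kolmogorov and Pock [2021] use Frank-Wolfe inner loops for saddle problems over polytopes. Global linear convergence of AFW is due to Lacoste-Julien and Jaggi [2015]. Appendix A uses their count of drop steps and the longest-segment idea of Peña and Rodríguez [2019], with a perturbation argument in place of linear programming duality. Harks [2026] proves last-iterate rates for Frank-Wolfe without an inner loop, under a coercivity condition that bilinear games generally fail.

## 2 Notation and Preliminaries

All norms are Euclidean. Time is a superscript on vectors, and the target accuracy is $\epsilon'\in(0,1)$. We omit the player index when discussing a single learner.

### 2.1 Online Linear Optimization

A learner picks $x^t$ from a polytope $\mathcal X$ of diameter $D>0$ and then observes a loss vector $\ell^t$. Its regret is
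$$\mathrm{Reg}^T=\max_{u\in\mathcal X}\sum_{t=1}^T\langle \ell^t,x^t-u\rangle .$$
It uses a 1-strongly convex, $L$-smooth regularizer $\varphi$. We write $\mathcal D(u\|x)$ for the Bregman divergence and $\Omega$ for its maximum over $u,x\in\mathcal X$. The Euclidean regularizer is $\frac12\|\cdot\|^2$.

### 2.2 Game-Theoretic Notions

There are $N\ge2$ players with polytopes $\mathcal X_i$ and multilinear utilities. The loss $\ell_i(x)$ is the negative gradient of Player $i$'s utility in $x_i$, and in self-play $\ell_i^t=\ell_i(x^t)$. As in CFK, utilities are scaled so that
$$\|\ell_i(x)\|\le1,\qquad \|\ell_i(x)-\ell_i(x')\|\le\sum_{j\ne i}\|x_j-x_j'\|. \tag{1}$$

A profile $x$ is an $\epsilon'$-Nash equilibrium if $\mathrm{gap}_i(x):=\max_{u\in\mathcal X_i}\langle\ell_i(x),x_i-u\rangle\le\epsilon'$ for all $i$. The uniform mixture of the first $T$ rounds of play is an $\epsilon'$-coarse correlated equilibrium (CCE) when $\mathrm{Reg}_i^T\le\epsilon'T$ for all $i$.

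For a zero-sum game $\min_x\max_y\langle Ax,y\rangle$, put $\mathcal Z=\mathcal X_1\times\mathcal X_2$ and $F(x,y)=(A^\top y,-Ax)$. The map $F$ is linear, is scaled to be 1-Lipschitz, and satisfies $\langle F(z),z\rangle=0$. Hence
$$\langle F(z),z-u\rangle=\langle F(u),z-u\rangle. \tag{2}$$
The equilibrium set $\mathcal Z^*$ is nonempty by the minimax theorem. Both sides of (2) are nonnegative when $u\in\mathcal Z^*$ and $z\in\mathcal Z$.

The duality gap $\xi(z)=\mathrm{gap}_1(z)+\mathrm{gap}_2(z)$ is the maximum of (2) over $u\in\mathcal Z$. The right side of (2) is affine in $z$, with $\|F(u)\|\le\sqrt2$. Therefore
$$\xi(z)\le\sqrt2\,\mathrm{dist}(z,\mathcal Z^*),\qquad \mathrm{Reg}_1^T+\mathrm{Reg}_2^T=T\,\xi\Big(\frac1T\sum_{t=1}^Tz^t\Big)\ge0. \tag{3}$$

### 2.3 Saddle-Point Metric Subregularity

The linear rate depends on a constant $\nu>0$ such that, for all $z\in\mathcal Z\setminus\mathcal Z^*$,
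$$\sup_{u\in\mathcal Z\setminus\{z\}}\frac{\langle F(z),z-u\rangle}{\|z-u\|}\ge\nu\,\mathrm{dist}(z,\mathcal Z^*). \tag{SP-MS}$$

Such a constant always exists [Wei et al., 2021], for the following reason. Hoffman's bound [1952] says that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant $H$ times the largest violation. Within $\mathcal Z$, the set $\mathcal Z^*$ is cut out by the inequalities $\langle F(u),z-u\rangle\le0$, one for each vertex $u$. So $\mathrm{dist}(z,\mathcal Z^*)\le H\xi(z)$ on $\mathcal Z$, and $\nu=1/(H\operatorname{diam}\mathcal Z)$ works.

Our results hold for every valid $\nu$. We use it through the next lemma, proved in Appendix C.

**Lemma 1.** *For every $z\in\mathcal Z$ there is $p\in\mathcal Z$ with*
$$\langle F(z),z-p\rangle\ge\nu\|z-p\|^2\qquad\text{and}\qquad \mathrm{dist}(z,\mathcal Z^*)\le2\|z-p\|.$$

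### 2.4 Frank-Wolfe and Facial Distance

The facial distance $\delta$ of $\mathcal X$ is the least distance between a nonempty proper face and the convex hull of the vertices outside that face. Put $\kappa=LD^2/\delta^2\ge1$.

The *Wolfe gap* of a function $f$ at $x$ is $\max_{u\in\mathcal X}\langle\nabla f(x),x-u\rangle$. AFW stops when this gap is at most its tolerance. Appendix A recalls the method and proves the following bound.

**Lemma 2.** *Let $f$ be 1-strongly convex and $L$-smooth. AFW returns a point with Wolfe gap at most $\epsilon$ after at most $6+16\kappa\log(1+LD^2/\epsilon)$ LMO calls. The point is a convex combination of at most that many vertices.*

## 3 Approximate Reflected Online Mirror Descent via the Stopping Test

Fix a step size $\eta>0$, tolerances $\epsilon_t>0$ and a point $x^0\in\mathcal X$. Set $\ell^0=\ell^{-1}=0$ and $E_T=\sum_{t=1}^T\epsilon_t$.

> **AFW-ROMD.** At iteration $t\ge1$, run AFW with tolerance $\epsilon_t$ on
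> $$f_t(x)=\eta\langle2\ell^{t-1}-\ell^{t-2},x\rangle+\mathcal D(x\|x^{t-1}).$$
> Play the output $x^t$ and observe $\ell^t$.

By Lemma 2, with $\epsilon_t=1/t^2$ iteration $t$ costs $O(\kappa\log(2+LDt))$ LMO calls. Apart from this count, all we use about $x^t$ is the stopping test
$$\langle\nabla f_t(x^t),x^t-u\rangle\le\epsilon_t\qquad\text{for all }u\in\mathcal X. \tag{4}$$

Let $e^t=\eta(\ell^t-\ell^{t-1})$ be the scaled prediction error. Define a residual, a potential and a decrement by
$$\begin{aligned}
v^t&=\nabla\varphi(x^{t-1})-\nabla\varphi(x^t)+e^t-e^{t-1},\\
\Phi_t(u)&=\mathcal D(u\|x^t)+\langle e^t,u-x^t\rangle+2\|e^t\|^2,\\
Q_t&=\tfrac14\|x^t-x^{t-1}\|^2+\|e^{t-1}\|^2-2\|e^t\|^2 .
\end{aligned}$$
Since $\mathcal D(u\|x)\ge\frac12\|u-x\|^2$, completing the square in two ways gives
$$\Phi_t(u)\ge\tfrac38\|u-x^t\|^2\qquad\text{and}\qquad\Phi_t(u)\ge\tfrac32\|e^t\|^2. \tag{5}$$

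The next four statements are proved in Appendix B.

**Lemma 3.** *For all $t\ge1$ and $u\in\mathcal X$,*
$$\eta\langle\ell^t,x^t-u\rangle-\epsilon_t\ \overset{\text{(a)}}{\le}\ \langle v^t,x^t-u\rangle\ \overset{\text{(b)}}{\le}\ \Phi_{t-1}(u)-\Phi_t(u)-Q_t .$$
*Inequality (b) holds for arbitrary vectors $e^{t-1},e^t$ and arbitrary points $x^{t-1},x^t,u$ in the domain of $\varphi$.*

Summing over $t$ gives a regret bound of the form introduced by Syrgkanis et al. [2015].

**Corollary 1.** *For any sequence of losses,*
$$\mathrm{Reg}^T\le\frac{\Omega+E_T}{\eta}+\eta\sum_{t=1}^T\|\ell^t-\ell^{t-1}\|^2-\frac1{4\eta}\sum_{t=1}^T\|x^t-x^{t-1}\|^2 .$$

From now on, every player runs AFW-ROMD.

**Theorem 3.** *In a two-player zero-sum game, let $\eta_1=\eta_2=\eta\le\frac12$ and $\epsilon_t=1/t^2$. The average of the first $T$ iterates has duality gap at most $(\Omega_1+\Omega_2+5)/(\eta T)$. Thus an $\epsilon'$-Nash equilibrium takes $O(1/\epsilon')$ iterations and $O\big(\frac{\kappa_i}{\epsilon'}\log(2+\frac{L_iD_i}{\epsilon'})\big)$ LMO calls by Player $i$.*

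**Theorem 4.** *In an $N$-player game, let $\eta_i=T^{-1/4}$ and $\epsilon_t=1/t^2$. Then*
$$\mathrm{Reg}_i^T\le\big(\Omega_i+3+13(N-1)^2\big)T^{1/4}.$$
*Thus an $\epsilon'$-CCE takes $O(\epsilon'^{-4/3})$ iterations and $O\big(\kappa_i\epsilon'^{-4/3}\log(2+\frac{L_iD_i}{\epsilon'})\big)$ LMO calls by Player $i$.*

### 3.1 Last Iterate Convergence

The proofs for this subsection are in Appendix C. The first result assumes nonnegative social regret, which holds in two-player zero-sum games by (3).

**Theorem 5.** *Suppose that $\eta_{\max}:=\max_i\eta_i\le\frac1{2\sqrt2(N-1)}$, that $T\ge4$, and that $\sum_i\mathrm{Reg}_i^T\ge0$. Put*
$$B=8\eta_{\max}\sum_{j=1}^N\frac{\Omega_j+1+E_T}{\eta_j},\qquad \alpha=\max_i\frac{1+4L_iD_i}{\eta_i}.$$
*Then $\mathrm{Reg}_i^T\le B/(4\eta_i)$ for all $i$, and some $t\in(T/2,T]$ satisfies*
$$\mathrm{gap}_i(x^t)\le\frac{4L_iD_i\sqrt{B/T}+\epsilon_t}{\eta_i}\qquad\text{for all }i.$$
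*For $\epsilon_t=1/t^2$ we may replace $E_T$ by $2$. An $\epsilon'$-Nash equilibrium then appears within $T=\lceil B\alpha^2/\epsilon'^2\rceil$ iterations and $O(T\kappa_i\log(2+L_iD_iT))$ LMO calls by Player $i$.*

**Theorem 6.** *In a two-player zero-sum game, let both players use the Euclidean regularizer, step size $\eta\le\frac14$ and tolerance $\epsilon_t=\epsilon$. Put $C=\min\{\frac12,\frac{\eta^2\nu^2}{25}\}$. For all $t\ge1$,*
$$\mathrm{dist}(z^t,\mathcal Z^*)^2\le2\Big(1+\frac C4\Big)^{-t}\mathrm{dist}(z^1,\mathcal Z^*)^2+\frac{32\epsilon}{C}.$$
*With $\epsilon=C\epsilon'^2/128$, every iterate after the first $O(\frac1C\log\frac1{C\epsilon'})$ is an $\epsilon'$-Nash equilibrium. Player $i$'s number of LMO calls per iteration and support size are both $O\big(\kappa_i\log(2+\frac{D_i}{C\epsilon'})\big)$.*

**Theorem 7.** *In the setting of Theorem 6, use $\epsilon_t=1/t^2$ instead. For all $T\ge4$, with an absolute implied constant,*
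$$\xi(z^T)=O\Big(\frac{1+D_1^2+D_2^2}{\eta\sqrt T}\Big).$$

## 4 Comparison and Discussion

**Constants.** Theorems 3 and 4 give Theorems 6 and 7 of CFK. Theorem 6 gives their Theorem 9 with the same contraction factor and leading constant, and with additive term $32\epsilon/C$ where theirs is at least $50\epsilon/C$.

Theorem 5 corresponds to their Theorem 8, with two differences in the constants.

- They bound $\|x_i-u\|$ by $\Omega_i$ where we use $D_i$, and so obtain $\alpha_i=1+(1+2\Omega_i(L_i+N-1))/\eta_i$. We have $\alpha=O(\max_i\alpha_i)$ whenever their estimate is valid. Since $\Omega_i\ge D_i^2/2$, the same holds for the Euclidean regularizer, and whenever $D_i\ge1$, as in normal-form and extensive-form games.
- They state the result for the constant tolerance $\epsilon^2$, although their proof uses $E_T\le2$. For that tolerance and their horizon, Theorem 5 gives gaps at most $3\alpha\epsilon(\sum_j\eta_{\max}/\eta_j)^{1/2}$. The schedule $1/t^2$ avoids the last factor.

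**Other inner solvers.** CFK also allow any oracle that minimizes $f_t$ up to an additive error $\tau$. By (6) in Appendix A, its output satisfies (4) with tolerance $\max\{2\tau,D\sqrt{2L\tau}\}$. All our iteration bounds therefore hold for such oracles once $\tau$ is chosen accordingly.

For example, take $\tau=\eta\epsilon$, the normalization in CFK's appendix. The additive term in Theorem 6 is then at most $(16\epsilon+32\max_iD_i\sqrt{2\eta\epsilon})/C$. This implies the general-oracle bound in their Theorem 9.

**A correction.** Their Theorem 8 also asserts that, for a general oracle, objective error $\epsilon^2$ produces an $O(\epsilon)$-Nash iterate with a payoff-independent constant. This clause is false.

Take payoff $\sigma xy$ on $[-1,1]^2$ with $\sigma$ small, the Euclidean regularizer and $\eta=\frac14$. In complex notation, $F(z)=-\mathrm i\sigma z$. Let $z^0=z^1=\frac12$ and $z^t=\frac12\exp(\mathrm i\eta\sigma t)$ for $t\ge2$. Each $z^t$ is within $O(\sigma^2)$ of the minimizer of $f_t$, which is interior, so its objective error is $O(\sigma^4)$. The sequence is therefore a legal run for some $\epsilon=\Theta(\sigma^2)$, yet $\xi(z^t)\ge\sigma/2$ for all $t$.

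By Theorem 5, objective error $\epsilon^4$ suffices. AFW-ROMD is unaffected, since it tests the Wolfe gap.

## 5 Conclusions

The regret, best-iterate and last-iterate guarantees of AFW-ROMD all follow from its stopping test and one potential. Polyhedrality enters only through the cost of passing the test and the existence of $\nu$.

## References

- I. Anagnostides, I. Panageas, G. Farina and T. Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022.
- D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.
- G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.
- Y. Cai and W. Zheng. Accelerated single-call methods for constrained min-max optimization. arXiv:2210.03096, 2022.
- D. Chakrabarti, G. Farina and C. Kroer. Efficient learning in polyhedral games via best response oracles. arXiv:2312.03696, 2023.
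- L. Ding, H. Lu and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.
- O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041, 2022.
- A. Gilpin, J. Peña and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Math. Program.*, 2012.
- T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- R. Jiang and A. Mokhtari. Generalized optimistic methods for convex-concave saddle point problems. arXiv:2202.09674, 2022.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
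- V. Kolmogorov and T. Pock. One-sided Frank-Wolfe algorithms for saddle problems. arXiv:2101.12617, 2021.
- G. Kotsalis, G. Lan and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. arXiv:2011.02987, 2020.
- S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.
- G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
- Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.*, 2015.
- Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 2020. arXiv:1808.04162.
- J. Peña and D. Rodríguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. *Math. Oper. Res.*, 2019. arXiv:1512.06142.
- A. S. Suggala and P. Netrapalli. Follow the perturbed leader: Optimism and fast parallel algorithms for smooth minimax games. *NeurIPS*, 2020.
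- V. Syrgkanis, A. Agarwal, H. Luo and R. E. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.
- C.-Y. Wei, C.-W. Lee, M. Zhang and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.

## A Away-step Frank-Wolfe Pseudocode and Proof

AFW stores $x$ as a convex combination, with positive weights $\lambda_a$, of a set $S$ of vertices. It starts at a vertex returned by the LMO and repeats these steps.

1. Put $c=\nabla f(x)$ and call the LMO for a vertex $b$ minimizing $\langle c,\cdot\rangle$. If $\langle c,x-b\rangle\le\epsilon$, return $x$.
2. Let $a$ maximize $\langle c,\cdot\rangle$ over $S$. Of the forward direction $d=b-x$ and the away direction $d=x-a$, take the one with larger $g=-\langle c,d\rangle$. Set $\bar\gamma=1$ or $\bar\gamma=\lambda_a/(1-\lambda_a)$, respectively.
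3. Move to $x+\gamma d$ with $\gamma=\min\{g/(L\|d\|^2),\bar\gamma\}$. Update the weights and discard vertices of weight zero.

By smoothness, a move of size $\gamma$ lowers $f$ by at least $\gamma g-\frac12\gamma^2L\|d\|^2$. Step 3 maximizes this over $[0,\bar\gamma]$, so $f$ never increases.

Call an away step with $\gamma=\bar\gamma$ a *drop step*. Any other step has either $\gamma=g/(L\|d\|^2)$, or $\gamma=1$ and $g\ge L\|d\|^2$. It therefore lowers $f$ by at least
$$\psi(g):=\min\{g/2,\ g^2/(2LD^2)\}.$$
Write $h=f(x)-\min_{\mathcal X}f$, and let $G$ be the Wolfe gap at $x$. A forward step is available from every $x\in\mathcal X$, and $f$ is convex, so
$$\psi(G)\le h\le G. \tag{6}$$

**Proof of Lemma 2.** We first show that $h\le2g^2/\delta^2$ at every step. Let $x^*\ne x$ be the minimizer. Choose $y\in\operatorname{conv}S$ and $y'\in\mathcal X$ with $y-y'=\mu(x-x^*)$ and $\mu$ as large as possible. The maximum exists by compactness, and $\mu\ge1$. Let $\mathcal F$ be the face with $y'$ in its relative interior, and write $y$ as a convex combination of $S$.

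Suppose some vertex $w\in\mathcal F$ has positive weight in $y$. For small $\theta>0$, we have $y+\theta(y-w)\in\operatorname{conv}S$ and $y'+\theta(y'-w)\in\mathcal F$. These points differ by $(1+\theta)(y-y')$, contradicting maximality. So $y$ uses only vertices outside $\mathcal F$, and $\mu\|x-x^*\|=\|y-y'\|\ge\delta$.

Also $\mu\langle c,x-x^*\rangle=\langle c,y-y'\rangle\le\langle c,a-b\rangle\le2g$. Strong convexity now gives
$$h\le\langle c,x-x^*\rangle-\tfrac12\|x-x^*\|^2\le\frac{2g}{\delta}\|x-x^*\|-\tfrac12\|x-x^*\|^2\le\frac{2g^2}{\delta^2}.$$

Together with $h\le G\le g$, this yields $\psi(g)\ge h/(4\kappa)$. So each non-drop step multiplies $h$ by at most $1-\frac1{4\kappa}$. The first step is forward, and comparison with $\gamma=1$ shows that it leaves $h\le LD^2/2$. By (6), the method has $h>\psi(\epsilon)$ whenever it takes a step. If it takes a $k$-th non-drop step with $k\ge2$, then
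$$\psi(\epsilon)\le\frac{LD^2}2\exp\Big(-\frac{k-2}{4\kappa}\Big),\qquad\text{so}\qquad k\le2+8\kappa\log(1+LD^2/\epsilon).$$

A drop step removes a vertex from $S$, and any other step adds at most one. Hence drop steps never outnumber the others, and a run with $k$ non-drop steps makes at most $2k+2$ calls. Every vertex in $S$ came from one of these calls. ∎

## B Approximate ROMD Proofs

**Proof of Lemma 3.** We have $\eta(2\ell^{t-1}-\ell^{t-2})=\eta\ell^t-e^t+e^{t-1}$. Thus $\nabla f_t(x^t)=\eta\ell^t-v^t$, and (a) is the stopping test (4).

For (b), put $\Delta=x^t-x^{t-1}$. The three-point identity
$$\langle\nabla\varphi(x^{t-1})-\nabla\varphi(x^t),x^t-u\rangle=\mathcal D(u\|x^{t-1})-\mathcal D(u\|x^t)-\mathcal D(x^t\|x^{t-1})$$
gives
$$\langle v^t,x^t-u\rangle=\Phi_{t-1}(u)-\Phi_t(u)-\mathcal D(x^t\|x^{t-1})-\langle e^{t-1},\Delta\rangle-2\|e^{t-1}\|^2+2\|e^t\|^2 .$$
Now use $\mathcal D(x^t\|x^{t-1})\ge\frac12\|\Delta\|^2$ and $-\langle e^{t-1},\Delta\rangle\le\|e^{t-1}\|^2+\frac14\|\Delta\|^2$. ∎

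**Proof of Corollary 1.** Since $e^0=0$, we have $\Phi_0(u)\le\Omega$ and
$$-\sum_{t=1}^TQ_t=\|e^T\|^2+\sum_{t=1}^T\Big(\|e^t\|^2-\tfrac14\|x^t-x^{t-1}\|^2\Big).$$
Sum Lemma 3 over $t$, use $\Phi_T(u)\ge\|e^T\|^2$ from (5), and divide by $\eta$. ∎

**Self-play in games.** Let $s_t=\|x^t-x^{t-1}\|$ be the movement of the joint profile. By (1) and Cauchy–Schwarz,
$$\sum_i\|\ell_i^t-\ell_i^{t-1}\|^2\le(N-1)^2s_t^2\qquad(t\ge2), \tag{7}$$
while $\|\ell_i^1-\ell_i^0\|\le1$. In every theorem, the LMO count follows from the iteration count and Lemma 2.

**Proof of Theorem 3.** Add Corollary 1 for the two players. By (7) and $E_T\le2$,
$$\mathrm{Reg}_1^T+\mathrm{Reg}_2^T\le\frac{\Omega_1+\Omega_2+4}{\eta}+2\eta+\Big(\eta-\frac1{4\eta}\Big)\sum_{t=1}^Ts_t^2\le\frac{\Omega_1+\Omega_2+5}\eta .$$
Conclude with (3). ∎

**Proof of Theorem 4.** Write $\eta=T^{-1/4}$. For Player $j$, take $u=x_j^{t-1}$ in (4) and put $r=\|x_j^t-x_j^{t-1}\|$. Strong convexity gives $r^2\le3\eta r+\epsilon_t$, so $r^2\le9\eta^2+2\epsilon_t$. By (1) and Corollary 1,
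$$\mathrm{Reg}_i^T\le\frac{\Omega_i+2}\eta+\eta+\eta(N-1)^2(9\eta^2T+4)\le\big(\Omega_i+3+13(N-1)^2\big)T^{1/4}.\qquad∎$$

## C Last-Iterate Results

**Proof of Theorem 5.** The step-size condition says $\eta_{\max}(N-1)^2\le1/(8\eta_{\max})$. Adding Corollary 1 over the players and using (7) gives
$$0\le\sum_i\mathrm{Reg}_i^T\le\frac1{8\eta_{\max}}\Big(B-\sum_{t=1}^Ts_t^2\Big).$$
So $\sum_ts_t^2\le B$. Also $\|e_i^t\|^2\le s_t^2/8$ for $t\ge2$, by (7). Corollary 1 then gives $\eta_i\mathrm{Reg}_i^T\le\Omega_i+E_T+1+B/8\le B/4$.

The interval $(T/2,T]$ contains at least $T/2$ integers, all at least $3$. One of them satisfies
$$s_t^2+s_{t-1}^2\le4B/T. \tag{8}$$
For this $t$ and every $i$,
$$\|v_i^t\|\le L_is_t+(s_t+s_{t-1})/\sqrt8\le4L_i\sqrt{B/T}.$$
Lemma 3(a) at a best response gives $\eta_i\,\mathrm{gap}_i(x^t)\le D_i\|v_i^t\|+\epsilon_t$, which is the claimed bound. For the schedule $1/t^2$ we have $\epsilon_t\le\sqrt{B/T}$, so every gap is at most $\alpha\sqrt{B/T}$. ∎

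**Proof of Lemma 1.** Write $z=(x,y)$. By the minimax theorem, the function
$$(x',y')\mapsto\langle Ax',y'\rangle+\tfrac\nu2\|x'-x\|^2-\tfrac\nu2\|y'-y\|^2$$
has a saddle point $p\in\mathcal Z$. Its optimality condition is
$$\langle F(p),p-u\rangle\le\nu\langle z-p,p-u\rangle\qquad\text{for all }u\in\mathcal Z.$$
Taking $u=z$ and using (2) gives the first claim. Cauchy–Schwarz and (SP-MS) give $\mathrm{dist}(p,\mathcal Z^*)\le\|z-p\|$, and the triangle inequality gives the second claim. ∎

In the last two proofs, we view the two players as one Euclidean learner on $\mathcal Z$, with losses $F(z^t)$ and tolerances $2\epsilon_t$. For $t\ge2$ we have $e^t=\eta F(z^t-z^{t-1})$, so $\|e^t\|\le s_t/4$.

**Proof of Theorem 6.** Decreasing $\nu$ preserves (SP-MS), so we may assume $\eta^2\nu^2=25C$. Put
$$d_t=\mathrm{dist}(z^t,\mathcal Z^*),\qquad P_t=\min_{u\in\mathcal Z^*}\Phi_t(u).$$

*The potential decreases.* Let $t\ge2$. For $u\in\mathcal Z^*$ we have $\langle F(z^t),z^t-u\rangle\ge0$, so Lemma 3 gives
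$$P_t\le P_{t-1}-Q_t+2\epsilon. \tag{9}$$
Moreover, $Q_t\ge\frac18s_t^2+\|e^{t-1}\|^2$ and $\|v^t\|\le\frac54s_t+\|e^{t-1}\|$. Hence $\|e^t\|^2\le Q_t/2$, and $\|v^t\|^2\le14Q_t$ by Cauchy–Schwarz.

*The decrease is proportional.* Take $p$ from Lemma 1 for $z=z^t$, and let $r=\|z^t-p\|$. Lemma 3(a) at $u=p$ gives $\eta\nu r^2\le\|v^t\|r+2\epsilon$. Multiplying by $2\eta\nu$ and applying Young's inequality,
$$25Cr^2=\eta^2\nu^2r^2\le\|v^t\|^2+4\eta\nu\epsilon\le14Q_t+15\epsilon .$$
Evaluating $\Phi_t$ at the equilibrium nearest to $z^t$ gives
$$P_t\le d_t^2+\tfrac52\|e^t\|^2\le4r^2+\tfrac54Q_t .$$
Since $C\le\frac12$, these two bounds imply $\frac C4P_t\le(\frac{14}{25}+\frac5{32})Q_t+\frac35\epsilon\le Q_t+\epsilon$. Adding (9),
$$\big(1+\tfrac C4\big)P_t\le P_{t-1}+3\epsilon. \tag{10}$$

*The initial value.* Because $\ell^0=0$, the vector $e^1=\eta F(z^1)$ need not be small, so we bound $P_2$ directly. Let $u$ be the equilibrium nearest to $z^1$. Replace $e^1$ by $\tilde e=\eta F(z^1-u)$ in Lemma 3 at $t=2$. This raises the middle term by $\eta\langle F(u),z^2-u\rangle\ge0$, so (a) still holds, and (b) holds for any vectors. Since $\tilde e\perp z^1-u$ and $\|\tilde e\|\le d_1/4$,
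$$P_2\le\big(\tfrac12d_1^2+2\|\tilde e\|^2\big)-\|\tilde e\|^2+2\epsilon\le\tfrac9{16}d_1^2+2\epsilon .$$

*Conclusion.* The recursion (10) has fixed point $12\epsilon/C\ge2\epsilon$. Iterating it from $P_2$ and using (5), for $t\ge2$ we get
$$d_t^2\le\tfrac83P_t\le\tfrac32\big(1+\tfrac C4\big)^{2-t}d_1^2+\frac{32\epsilon}C .$$
This gives the stated bound because $\frac32(\frac98)^2<2$. The case $t=1$ is immediate.

Finally, (SP-MS) gives $\nu d_1\le\sqrt2$, so $d_1^2\le1/C$. With $\epsilon=C\epsilon'^2/128$, we therefore have $d_t^2\le\epsilon'^2/2$ once $t\ge\log\frac8{C\epsilon'^2}\big/\log(1+\frac C4)$. Then $\xi(z^t)\le\epsilon'$ by (3). Lemma 2 bounds the LMO calls and the support. ∎

**Proof of Theorem 7.** Let a bar denote a backward difference, such as $\bar z^t=z^t-z^{t-1}$, and let $t\ge3$. Add Lemma 3(a) at time $t$ with $u=z^{t-1}$ to Lemma 3(a) at time $t-1$ with $u=z^t$. The loss terms cancel by (2), leaving
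$$-4\epsilon_{t-1}\le\langle\bar v^t,\bar z^t\rangle .$$

Now apply Lemma 3(b) to the sequences $\bar z^t,\bar e^t$ with $u=0$. Their residual is $\bar v^t$. Their decrement is nonnegative because $\bar e^t=\eta F(\bar z^t-\bar z^{t-1})$. Since $v^t=\bar e^t-\bar z^t$, their potential is
$$\Psi_t=\tfrac12\|\bar z^t\|^2-\langle\bar e^t,\bar z^t\rangle+2\|\bar e^t\|^2=\tfrac12\|v^t\|^2+\tfrac32\|\bar e^t\|^2 .$$
Hence $\Psi_t\le\Psi_{t-1}+4/(t-1)^2$.

At the index $t>T/2$ given by (8), we have $\Psi_t\le2(s_t^2+s_{t-1}^2)\le8B/T$, where $B\le4(D_1^2+D_2^2)+48$. The remaining steps up to $T$ add at most $8/T$. So $\|v^T\|^2\le2\Psi_T\le16(B+1)/T$. Lemma 3(a) gives $\eta\,\xi(z^T)\le\|v^T\|\operatorname{diam}\mathcal Z+2/T^2$, which proves the claim. ∎
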